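# Skipping the Chain-of-Thought: Parallel Evaluation of Random MLPs up to the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) showed that a transformer can in-context learn an $L$-layer MLP by generating its hidden features one at a time. They asked what is possible when these features appear only in the demonstrations. We answer this question, up to a logarithmic factor, for leaky-ReLU MLPs of width $d\ge L$ with independent Gaussian weights. Our transformers have polynomial width, exact real arithmetic, and weights of at most exponential magnitude. For bias-free MLPs, no intermediate step needs to be generated: depth $O(\log d)$ suffices to predict the output from $d$ demonstrations, to inverse-polynomial error and with high probability. When the activation is shifted by a small $b\ge0$ and the features are normalized, the least possible product of transformer depth and generation steps lies between $\Omega(bL/\log d)$ and $O(bL+\log d)$. The upper bound comes from a parallel algorithm for random MLPs with Lipschitz activations, which remains fast at the edge of chaos. It also shows that a bias-free Gaussian ReLU network of any polynomial depth can be evaluated exactly, with high probability on each fixed input, by a polynomial-size real-arithmetic circuit of depth $O(\log^2 d)$.

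## 1 Introduction

Chain-of-thought (CoT) lets a transformer spend one forward pass on each step of a computation. Li et al. (2023) studied this ability through in-context learning of multilayer perceptrons (MLPs), and separated two uses of the intermediate steps. In CoT-I, the demonstrations display the hidden features, but the model answers in one pass. In CoT-I/O, the model also generates the hidden features of the query. Their CoT-I/O construction learns an $L$-layer leaky-ReLU MLP in $L$ passes. They left open the upper and lower bounds for approximation without these passes.

One might expect the passes to be unavoidable. Each layer needs the output of the previous one, and evaluating an arbitrary ReLU network is as hard as evaluating an arbitrary Boolean circuit. However, the ReLU tasks in their experiments have Gaussian weights, so worst-case hardness does not settle the matter.

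> *How much serial computation does a random MLP require?*

We show that the answer is governed by $\chi$, the mean squared factor by which a layer expands a small perturbation. Networks with $\chi>1$ are called chaotic. The bias-free ReLU network has $\chi=1$ and sits at the edge of chaos. Our contributions, all for independent Gaussian weights, are as follows.

- **Parallel evaluation up to the edge of chaos:** Consider a normalized MLP with a Lipschitz activation satisfying Assumption 1, with $\chi\le1$ and $L\le d$. Given the weights and one demonstrated chain, all features of a new query can be computed to error $\epsilon$, with probability $1-\delta$, in $O(\log(L/\epsilon\delta))$ parallel steps (Theorem 1). Bias-free ReLU networks of any polynomial depth can be evaluated exactly, with high probability and no demonstration, in $O(\log^2d)$ steps (Corollary 1).
- **CoT-I at logarithmic depth:** For bias-free leaky-ReLU MLPs with $L\le d$, one pass through a transformer of depth $O(\log d)$ replaces the $L$ passes of CoT-I/O (Theorem 2). The construction uses $d$ demonstrations, polynomial width, exact arithmetic and exponentially large weights.
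- **A nearly matching lower bound under chaos:** For a fixed activation with $\chi>1$ and polynomial $L$, a depth-$D$ transformer of this kind that generates $T$ tokens needs $TD=\Omega(L/\log d)$ to reach a small constant error. This holds for any prompt and needs no complexity assumption (Theorem 3). For shifted leaky ReLUs, $L\le d$ and error $d^{-2}$, our bounds match up to a factor $O(\log d)$ throughout the transition (Corollary 2).

Section 2 gives the setup, Section 3 the upper bounds and Section 4 the lower bound. Sections 5 and 6 discuss related work and limitations. The proofs are in the appendix.

## 2 Preliminaries and Setup

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $t_+=\max(t,0)$. The variable $z$ is standard Gaussian. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $M$ below, or on $\alpha$ for leaky ReLUs. Throughout, $L\ge2$ and $\epsilon,\delta\in(0,1/2)$.

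### 2.1 Random MLPs

Let $a_0,a_1,\dots$ be the coefficients of the activation $\sigma$ in the orthonormal Hermite basis.

**Assumption 1 (Activation).** The function $\sigma$ is $M$-Lipschitz, $\mathbb E\sigma(z)^2=1$, $a_1^2\ge1/M$, and $\sum_{j\ge2}a_j^2\ge1/M$.

After rescaling, this covers ReLU, leaky ReLU, tanh and GELU. We set
$$\chi=\mathbb E\sigma'(z)^2=\sum_j ja_j^2 .$$

**Definition 1 (Random MLP).** Let $W_1,\dots,W_L\in\mathbb R^{d\times d}$ have independent standard Gaussian entries. For a unit input $x^0$, the features and their directions are
$$s^\ell=\sigma(W_\ell x^{\ell-1})/\sqrt d,\qquad x^\ell=s^\ell/|s^\ell| .$$
If $s^\ell=0$, then $x^\ell$ is a fixed unit vector.

Our main example is the *shifted leaky ReLU*. Fix $0\le\alpha<1$, and let $\phi(t)=\max(\alpha t,t)$, $m_1=\mathbb E\phi(z)$ and $m_2=\mathbb E\phi(z)^2=\mathbb E\phi'(z)^2$. For $0\le b\le m_1$, put
$$\sigma_b=\frac{\phi-b}{\sqrt{m_2-2bm_1+b^2}},\qquad\text{so that}\qquad \chi-1=\frac{b(2m_1-b)}{m_2-2bm_1+b^2}\in[cb,Cb].$$

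When $b=0$, normalization is only a change of variables. The *bias-free MLP*
$$h^0=x^0,\qquad h^\ell=\sigma_0(W_\ell h^{\ell-1})/\sqrt d \tag{2.1}$$
has $h^\ell=x^\ell\prod_{j\le\ell}|s^j|$. This is the MLP of Li et al. (2023) with Gaussian weights at the He scale.

### 2.2 Chain-of-thought Prompt and Prediction

A CoT prompt consists of $n$ chains $(x_i^0,s_i^1,\dots,s_i^L)$ from the same MLP, with independent inputs uniform on the unit sphere. We prepend a zero start token. The query $x^0$ follows the prompt, and the target is $x^L$. The model generates $T$ real vector tokens, feeding each one back, and its last token is the prediction. CoT-I has $T=1$, while the CoT-I/O construction of Li et al. has $T=L$.

### 2.3 Models of Computation

A transformer has a linear token embedding, a position embedding, $D$ layers and a linear readout. Each layer consists of multi-head softmax attention and a one-hidden-layer ReLU network, both with residual connections. Each head may mask pairs of positions. The transformer has *size* $S$ if its dimensions, number of heads, depth and total sequence length are at most $S$, and its parameters have magnitude at most $2^S$. Arithmetic is exact.

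We describe parallel algorithms as *circuits*. A gate computes an affine combination of any number of earlier gates, a product of two gates, or one of the functions $t_+$, $t^{-1/2}$, $\sigma(t)$, $\sigma'(t)$. Size counts wires. Thus a matrix product, or one MLP layer, has constant depth. A circuit may depend on $\sigma,d,L,\epsilon,\delta$, and it receives the weights as inputs.

## 3 Provable Approximation of MLPs without Generated Steps

We begin with the case of known weights. Define
$$\Lambda=L(\chi-1)_++\frac Ld\log\frac L\delta .$$

**Theorem 1 (Parallel evaluation).** *Suppose Assumption 1 holds and $\log(L/\delta)\le cd$. There are circuits of size $\mathrm{poly}(d,L,\log(1/\epsilon))$ that, for every fixed unit query, compute all of $x^1,\dots,x^L$ to error $\epsilon$ with probability at least $1-\delta$ over the weights. Their depths are as follows.*

1. ***With a demonstration.*** *Given the weights, the query, and the chain of one input chosen independently of the weights, the depth is at most $C(\Lambda+\log(L/\epsilon\delta))$.*
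2. ***Without a demonstration.*** *Given only the weights and the query, the depth is at most $C(\Lambda+\log L\cdot\log(L/\epsilon\delta))$.*

For ReLU networks, both the error and the term $L/d$ can be removed.

**Corollary 1 (Exact evaluation).** *Fix $0\le\alpha<1$ and suppose $\log(L/\delta)\le cd$. There is a circuit of size $\mathrm{poly}(d,L)$ and depth $C\log^2(dL/\delta)$ that receives the weights and the query of the bias-free MLP (2.1). For every fixed unit query, it outputs $h^1,\dots,h^L$ exactly with probability at least $1-\delta$.*

**Remark 1.** In a wide ReLU network, the angle between two inputs decays only like $1/\ell$ (Hayou et al., 2019). Copying the demonstration therefore leaves an error of order $1/L$, and misses all the dependence of $x^L$ on the query. Theorem 1 resolves this dependence to any inverse-polynomial accuracy.

We now return to in-context learning, where the weights are unknown.

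**Theorem 2 (CoT-I).** *Let $\sigma=\sigma_b$ with $0<\alpha<1$, and suppose $L\le d$ and $\log(L/\delta)\le cd$. There is a causal transformer of size $\mathrm{poly}(d,\log(1/\epsilon))$ and depth*
$$D\le C\big(bL+\log(d/\epsilon\delta)\big)$$
*with the following property. Given a CoT prompt with $n=d$ examples and an independent unit query, it outputs $x^L$ to error $\epsilon$ in a single pass, with probability at least $1-\delta$. For $b=0$, the same holds with prompts made of the features $h^\ell$ in (2.1), target $h^L$, and error $\epsilon|h^L|$.*

The algorithm uses the demonstration as a guide. Let $o^\ell$ be its directions, let $f_\ell$ be the map computed by layer $\ell$, and let $J_\ell$ be the tangential Jacobian of $f_\ell$ at $o^{\ell-1}$. Starting from $y_0^\ell=o^\ell$ and keeping $y_k^0=x^0$, we iterate
$$y_{k+1}^\ell=J_\ell\, y_{k+1}^{\ell-1}+(f_\ell-J_\ell)\big(\mathrm{clip}_{\ell-1}(y_k^{\ell-1})\big). \tag{3.1}$$
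Here $\mathrm{clip}_\ell$ returns its argument to a prescribed neighborhood of $o^\ell$. Once the products of the Jacobians are available, an iteration updates all layers in constant depth.

The analysis has three components.

(i) A single function $g$ controls two effects. At squared distance $u$, a layer multiplies the squared distance by about $\chi-g(u)$. Up to finite-width terms, the same $g(u)$ bounds the squared Lipschitz constant of the nonlinear remainder $f_\ell-J_\ell$ in mean square, and its correlation with the linear part.

(ii) After $k$ iterations, the mean squared error is at most about $2^{-k}\exp\big(C\Lambda+C\sum_\ell g(u_\ell)\big)$, where $u_\ell$ bounds the squared distance between the query and the demonstration.

(iii) By (i), this sum telescopes. It is $O(\Lambda+\log(1/\epsilon))$ until the two chains are within $\epsilon$ of each other. From then on, the demonstration itself is accurate enough.

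## 4 Chaotic MLPs Require Serial Computation

We next show that the term $L(\chi-1)$ is necessary. For $0<u\le4$ and $\rho=1-u/2$, define
$$q(u)=\sum_{j\ge1}a_j^2(1+\rho+\dots+\rho^{j-1}),\qquad g(u)=\chi-q(u). \tag{4.1}$$
When $\chi>1$, let $u_*$ be the largest $u\le1$ with $g(u)\le(\chi-1)/2$. Put $\epsilon_\sigma=c\sqrt{(\chi-1)u_*}$ for a sufficiently small $c$. For a fixed activation, this is a positive constant.

**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds, $\chi-1\ge C/d$, and $\log L\le cd$. Consider a transformer of depth $D$ and size $S\ge\max(d,1/\epsilon_\sigma)$ that generates $T$ tokens. Its prompt may depend arbitrarily on the weights, provided that all entries are at most $2^S$ in magnitude with probability at least $0.99$. Let the query be independent and uniform on the sphere. If the prediction is within $\epsilon_\sigma$ of $x^L$ with probability at least $2/3$, then*
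$$TD\ge\frac{c\,(\chi-1)L}{\log S}.$$

Together, Theorems 2 and 3 locate the serial cost within a factor $O(\log d)$.

**Corollary 2.** *Fix $0<\alpha<1$ and a sufficiently large exponent $A$. Let $\sigma=\sigma_b$, let $d$ be large, and let $L\le d$. Consider transformers of size $d^A$ that, from a CoT prompt with $d$ examples, predict $x^L$ on a uniform query to error $d^{-2}$ with probability at least $2/3$. With constants depending on $\alpha$ and $A$,*
$$\max\Big(1,\frac{c\,bL}{\log d}\Big)\le\min TD\le C(bL+\log d).$$

**Remark 2.** For a fixed shift $b>0$, a transformer of constant depth and polynomial size must generate $\Omega(L/\log d)$ tokens. At $b=0$, logarithmic depth and one token suffice. The two MLPs differ only by a constant subtracted from the activation before normalization.

## 5 Related Work

The in-context learning setup is due to Garg et al. (2022), and its CoT variants to Li et al. (2023). Feng et al. (2023) and Merrill and Sabharwal (2024) separate transformers with and without CoT under complexity assumptions. Chen et al. (2024) prove unconditional bounds for narrow decoders on discrete composition tasks. Liu et al. (2023) give logarithmic-depth shortcuts for finite automata by composing transition tables. Such tables would be exponentially large for our state space.

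Evaluating a network by iterating on all layers at once is an established idea (Song et al., 2021; Danieli et al., 2023; Lim et al., 2024), as is stabilizing the iteration with a trust region (Gonzalez et al., 2024). The closest work is that of Gonzalez et al. (2025). They relate the conditioning of these methods to the largest Lyapunov exponent, obtaining fast evaluation for contracting dynamics and poor conditioning for chaotic dynamics. For random MLPs, Theorem 1 also covers the critical and weakly chaotic cases, with nonsmooth activations. Theorem 3 applies to every transformer in our model, whichever algorithm it implements.

The transition at $\chi=1$ was studied by Poole et al. (2016), who also connected chaos with rapidly oscillating functions. The kernel behind (4.1) is the dual activation of Daniely et al. (2016), and normalized random networks appear in Agarwal et al. (2021). Jakub and Nica (2024) analyze the finite-width decay of angles, a version of which we prove for Corollary 1. Daniely et al. (2023) approximate constant-depth random networks by polynomials, at a size whose exponent grows with the accuracy and the depth.

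Our lower bound follows the oscillation-counting strategy of Telgarsky (2016). His targets, like those in the depth hierarchy of Safran (2026), are specially constructed, whereas ours are random. For softmax attention, a direct count with growing polynomial degrees loses a square root. We avoid this loss by truncating the degree after each layer.

## 6 Conclusion, Limitations, and Discussion

For the random MLPs studied here, the need for generated steps is governed by the accumulated expansion $L(\chi-1)_+$. A long composition can be evaluated in few parallel steps even when small perturbations are not damped. A demonstrated chain supplies both the data for learning each layer and a trajectory around which to linearize.

The results have several limitations. They rely on independent Gaussian weights and on a query independent of those weights. The construction of Li et al. applies to arbitrary weights under a conditioning assumption, and uses much smaller width. Theorem 2 concerns representation in exact arithmetic and says nothing about training or noisy prompts. A logarithmic gap remains in Corollary 2, and we do not prove that logarithmic depth is necessary at $\chi=1$. Depth lower bounds for targets with polynomial Lipschitz constants face known barriers (Vardi et al., 2021).

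Two questions remain natural. Can the width in Theorem 2 be made nearly linear in $d$? Does a transformer trained with CoT-I learn an iteration like (3.1)?

# Appendix

## A Results on a Single Layer

Let $\Pi(w)=w/\max(|w|,1/2)$. This is the projection of $2w$ onto the unit ball, so it is 2-Lipschitz. Define
$$f(x)=\Pi\big(\sigma(Wx)/\sqrt d\big),$$
and write $f_\ell$ when $W=W_\ell$. Then $x^\ell=f_\ell(x^{\ell-1})$ whenever $|s^\ell|\ge1/2$. For all $x,y\in\mathbb R^d$,
$$\mathbb E|f(x)-f(y)|^2\le4M^2|x-y|^2. \tag{A.1}$$
The hypotheses of our theorems allow us to assume that $d$ exceeds a large constant.

From (4.1), $g(u)=\sum_ja_j^2\sum_{i<j}(1-\rho^i)$. Hence
$$1/M\le q(u)\le\chi\le M^2,\qquad g(u)\ge u/(2M). \tag{A.2}$$
The function $\bar g(u)=g(\min(u,1))$, with $\bar g(0)=0$, is continuous, nondecreasing and concave on $[0,\infty)$.

### A.1 Distances

Fix distinct unit vectors $x,x'$. Put $u=|x-x'|^2$ and $Q=|f(x)-f(x')|^2/u$.

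**Lemma 1.** *There is an event $\mathcal R$ of probability at least $1-e^{-cd}$ on which both feature norms lie in $(1/2,2)$ and $q(u)/2\le Q\le2q(u)$. For $1\le p\le cd$,*
$$\mathbb EQ=q(u)+O(1/d),\qquad \|Q\|_p\le\max\big(q(u),\tfrac12\big)+\frac{C_1p}{d},\qquad \mathbb E[Q^{-1};\mathcal R]\le\frac1{q(u)}+\frac Cd .$$

We call the layer *regular* for the pair when $\mathcal R$ occurs. For $x=x'$, regularity means only that the feature norm lies in $(1/2,2)$.

**Proof.** Let $s,s'$ be the two features and $\xi=(s'-s)/\sqrt u$. Each of
$$A_1=|s|^2,\quad A_2=|s'|^2,\quad A_3=|\xi|^2,\quad A_4=\langle\xi,s+s'\rangle$$
is an average of $d$ independent variables with subexponential norm at most $C$. Their means are $1,1,q,0$, where $q=q(u)$. For $A_3$, this uses $\mathbb E\sigma(z)\sigma(z')=\sum_ja_j^2\rho^j$ for $\rho$-correlated Gaussians.

Let $Z=\max_i|A_i-\mathbb EA_i|$ and $\mathcal R=\{Z\le c_*\}$ for a small constant $c_*$. Bernstein's inequality gives $\Pr(\mathcal R^c)\le e^{-cd}$ and $\|Z^2\|_p\le Cp/d$. On $\mathcal R$,
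$$Q=\frac{A_3-A_4^2/(\sqrt{A_1}+\sqrt{A_2})^2}{\sqrt{A_1A_2}}. \tag{A.3}$$
Taylor expansion gives
$$|Q-q-Y|\le CZ^2,\qquad Y=(A_3-q)-\tfrac q2(A_1+A_2-2).$$
This bound also holds outside $\mathcal R$, since $0\le Q\le4A_3$ and $Z>c_*$ there. The first estimate follows from $\mathbb EY=0$.

For the second, put $\bar q=\max(q,1/2)$. Then $Q\le\bar qe^{Y/\bar q}+CZ^2$, and $\mathbb Ee^{pY/\bar q}\le e^{Cp^2/d}$ for $p\le cd$.

For the third, on $\mathcal R$ we have $Q^{-1}\le q^{-1}-(Q-q)/q^2+2(Q-q)^2/q^3$. Take expectations, using $\mathbb E(Q-q)^2\le C/d$ and $\mathbb E[Q-q;\mathcal R]=O(1/d)$. ∎

### A.2 Linearization

The map $f$ is Lipschitz with a square-integrable constant, and its law is invariant under rotations of the input. By Rademacher's theorem, it therefore has a tangential derivative $\partial f(x)$ almost surely at each fixed unit $x$. By dominated convergence, this is also its mean-square derivative.

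Fix a unit vector $o$ and a radius $r>0$. Define
$$J=\partial f(o)(I-oo^\top),\qquad G(y)=f(y)-Jy,\qquad \mathrm{clip}(y)=\Pi\Big(o+\frac{r\,(y-o)}{\max(|y-o|,r)}\Big).$$
The map $\mathrm{clip}$ is 2-Lipschitz and fixes every unit vector within distance $r$ of $o$.

**Lemma 2.** *Let $x$ be a unit vector with $|x-o|\le r$. For all fixed $e,y\in\mathbb R^d$,*
$$\mathbb E\big|Je+G(\mathrm{clip}(y))-G(x)\big|^2\le(1+\gamma)|e|^2+\gamma|y-x|^2,$$
*where $\gamma=C\big((\chi-1)_++1/d+\bar g(r^2)\big)$.*

**Proof.** **Step 1: Fourier expansion.** For unit vectors at angle $\theta$, the kernel $K(\theta)=\mathbb E\langle f(x),f(x')\rangle$ depends only on $\theta$. It is continuous and positive definite on a great circle, so
$$K(\theta)=\sum_{N\ge0}\nu_N\cos N\theta,\qquad\nu_N\ge0,\qquad\sum_N\nu_N\le1 .$$
With $u=2-2\cos\theta$, it follows that
$$\mathbb EQ=\sum_N\nu_N\frac{\sin^2(N\theta/2)}{\sin^2(\theta/2)}.$$
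Let $\theta\to0$ and apply Lemma 1. This shows that $\chi_d:=\sum_N\nu_NN^2=\chi+O(1/d)$, and that $\mathbb E|\partial f(x)w|^2=\chi_d|w|^2$ for tangent vectors $w$.

Define
$$V(\theta)=\sum_N\nu_NN^2\min(1,N^2\theta^2).$$
This function is nondecreasing, and $V(t\theta)\le t^2V(\theta)$ for $t\ge1$. For $N\ge2$ and $0<\theta\le\pi$,
$$N^2-\frac{\sin^2(N\theta/2)}{\sin^2(\theta/2)}=2\sum_{j=1}^{N-1}(N-j)(1-\cos j\theta)\ge cN^2\min(1,N^2\theta^2).$$
If $N\theta\le2\pi$, the terms with $j\le N/2$ give this inequality. Otherwise $\sin(\theta/2)>2/N$, and the left side is at least $3N^2/4$.

Summing over $N$ gives $V(\theta)\le C(\chi_d-\mathbb EQ)+\theta^2$. By Lemma 1 and (A.2),
$$V(\theta)\le C\big(g(u)+1/d\big). \tag{A.4}$$

**Step 2: Comparing derivatives.** Let $x'$ be a unit vector at angle $\theta\in(0,\pi)$ from $o$. Take tangent vectors $e$ at $o$ and $w$ at $x'$. Split each into its scalar component along the oriented geodesic from $o$ to $x'$ and its perpendicular part. Differentiating the kernel once in each argument gives
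$$\mathbb E\langle Je,\partial f(x')w\rangle=\mu_\parallel e_\parallel w_\parallel+\mu_\perp\langle e_\perp,w_\perp\rangle,$$
where
$$\mu_\parallel=-K''(\theta)=\sum_N\nu_NN^2\cos N\theta,\qquad \mu_\perp=-\frac{K'(\theta)}{\sin\theta}=\sum_N\nu_N\frac{N\sin N\theta}{\sin\theta}.$$
Projecting $w$ onto the tangent space at $o$ multiplies $w_\parallel$ by $\cos\theta$ and preserves $w_\perp$. Thus
$$\mathbb E\langle Je,Jw\rangle=\chi_d\big(e_\parallel w_\parallel\cos\theta+\langle e_\perp,w_\perp\rangle\big).$$

Term by term, each of $\chi_d-\mu_\parallel$, $\chi_d-\mu_\perp$ and $\chi_d(1-\cos\theta)$ lies in $[0,2V(\theta)]$. For the second, use $|\sin N\theta|\le N\sin\theta$, together with $\sin N\theta/(N\sin\theta)\ge1-N^2\theta^2/6$ when $N\theta\le1$. Consequently,
$$\big|\mathbb E\langle Je,(\partial f(x')-J)w\rangle\big|\le CV(\theta)|e||w|,\qquad \mathbb E|(\partial f(x')-J)w|^2\le CV(\theta)|w|^2. \tag{A.5}$$
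Since $Jo=0$, the first bound holds for every $e\in\mathbb R^d$.

**Step 3: Integrating.** Put $R=G(\mathrm{clip}(y))-G(x)$ and $\gamma_0=\bar g(r^2)+1/d$. We claim that
$$|\mathbb E\langle Je,R\rangle|\le C\gamma_0|e||y-x|,\qquad\mathbb E|R|^2\le C\gamma_0|y-x|^2. \tag{A.6}$$

If $r>1/2$, then $\gamma_0\ge c$, and (A.6) follows from (A.1) and Cauchy–Schwarz.

If $r\le1/2$, then $\mathrm{clip}(y)$ is a unit vector. Both it and $x$ lie in the spherical cap of angular radius $\arcsin r$ around $o$. The geodesic joining them stays in this cap and has length at most $\pi|y-x|$. On the cap, $V\le C\gamma_0$ by (A.4) and the scaling bound for $V$. Integrating (A.5) along the geodesic proves (A.6).

Finally, expand $\mathbb E|Je+R|^2$, and use $\mathbb E|Je|^2\le\chi_d|e|^2$ and $2|e||y-x|\le|e|^2+|y-x|^2$. ∎

## B Parallel Evaluation

### B.1 Choosing the Clipping Radii

Fix $2\le p\le cd$ and put $\beta=(\chi-1)_++C_1p/d$. Lemma 1 gives $\|Q\|_p\le1+\beta-\min(g(u),1/2)$. By (A.2), we can choose a constant $c_0>0$ such that $4c_0\bar g\le1/2$ and
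$$\|Q\|_p\le(1+\beta)\big(1-4c_0\bar g(u)\big)\qquad(0<u\le4).$$
Define the deterministic sequence
$$v_0=4,\qquad v_{t+1}=\min\big\{4,\ (1+\beta)v_t(1-c_0\bar g(v_t))\big\}.$$

**Lemma 3.** *The sequence $v_t$ is positive and nonincreasing, and*
$$c_0\sum_{t<m}\bar g(v_t)\le\beta m+\log(4/v_m). \tag{B.1}$$
*After $t$ layers, the directions of two fixed unit inputs are within $2\sqrt{v_t}$ of each other, except with probability $e^{-p}+te^{-cd}$.*

**Proof.** Concavity gives $v\bar g'(v)\le\bar g(v)$, so the map defining the recursion is nondecreasing. Since $v_1\le v_0$, the sequence is nonincreasing. Taking logarithms in the recursion and summing proves (B.1).

Let $U_t$ be the squared distance after $t$ layers, set to zero from the first irregular layer onward. Conditioning on the first $t$ layers gives
$$\|U_{t+1}\|_p\le(1+\beta)\big\|U_t(1-4c_0\bar g(U_t))\big\|_p .$$
Suppose $v=\|U_t\|_p>0$. Set $\tau=1-4c_0\bar g(v/2)$ and $\omega=v^{-p}\,\mathbb E[U_t^p;U_t\le v/2]\le2^{-p}$. The last norm is at most $v(\omega+(1-\omega)\tau^p)^{1/p}$.

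The factor multiplying $v$ is convex in $\tau$. It equals $1$ at $\tau=1$ and is at most $1/2$ at $\tau=0$. It is therefore at most
$$(1+\tau)/2=1-2c_0\bar g(v/2)\le1-c_0\bar g(v).$$
Induction gives $\|U_t\|_p\le v_t$. Markov's inequality and a union bound over irregular layers finish the proof. ∎

### B.2 Refining a Reference Chain

Call a sequence $o^0,\dots,o^m$ *adapted* if $o^t$ depends on the weights only through $W_1,\dots,W_t$. It need not be a trajectory of the MLP.

For $0<\eta\le1/2$, let $\mathcal E_t$ be the event that, for every $j\le t$,
$$|o^j|=1,\qquad |x^j-o^j|\le2\sqrt{v_{\lfloor j/2\rfloor}}+\eta,\qquad |s^j|\ge1/2\ \ (j\ge1).$$

**Lemma 4.** *There is a circuit of size $\mathrm{poly}(d,m,\log(1/\eta))$ and depth $C(\beta m+\log(m/\eta)+p)$ that receives the weights, the query and an adapted sequence. Outside an event of probability $m(e^{-p}+e^{-cd})$, if $\mathcal E_m$ holds then it outputs unit vectors within $3\eta$ of $x^1,\dots,x^m$. Its output is adapted.*

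**Proof.** Let $m'$ be the largest $t\le m$ with $v_{\lfloor t/2\rfloor}\ge\eta^2$. For $t>m'$, output $o^t$. On $\mathcal E_m$, its error is at most $3\eta$.

For $t\le m'$, run (3.1), clipping around $o^t$ with radius $r_t=3\sqrt{v_{\lfloor t/2\rfloor}}$. Write $e_k^t=y_k^t-x^t$. On $\mathcal E_t$,
$$e_{k+1}^t=J_te_{k+1}^{t-1}+G_t\big(\mathrm{clip}_{t-1}(y_k^{t-1})\big)-G_t(x^{t-1}).$$
The iterates at layer $t-1$, the vectors $o^{t-1}$ and $x^{t-1}$, and the event $\mathcal E_{t-1}$ are jointly independent of $W_t$. We may therefore apply Lemma 2 conditionally on them. For $E_k^t=\mathbb E[|e_k^t|^2;\mathcal E_t]$, it gives
$$E_{k+1}^t\le(1+\gamma_t)E_{k+1}^{t-1}+\gamma_tE_k^{t-1},\qquad\gamma_t=C\big(\beta+\bar g(r_{t-1}^2)\big).$$
Since $E_k^0=0$ and $E_0^t\le4$, induction yields
$$E_k^t\le4\cdot2^{-k}\prod_{j\le t}(1+3\gamma_j).$$

Concavity gives $\bar g(9v)\le9\bar g(v)$. By (B.1) and the definition of $m'$,
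$$\sum_{j\le m'}\gamma_j\le C\big(\beta m+\log(1/\eta)\big).$$
Thus $k=C(\beta m+\log(1/\eta)+p)$ iterations give $E_k^t\le\eta^2e^{-p}$. Output $\Pi(y_k^t)$. Whenever $|e_k^t|\le\eta$, this is a unit vector within $2\eta$ of $x^t$. By Markov's inequality, the total failure probability is at most $me^{-p}$.

It remains to bound the depth. For unit $o$ and $s=\sigma(Wo)/\sqrt d$, we have $|s|>1/2$ except with probability $e^{-cd}$. In that case, almost surely,
$$J=\frac1{\sqrt d\,|s|}\Big(I-\frac{ss^\top}{|s|^2}\Big)\mathrm{diag}\big(\sigma'(Wo)\big)\,W\,(I-oo^\top).$$
This formula has constant depth. All products $J_t\cdots J_{j+1}$ are computed once, by doubling, in depth $O(\log m)$. Each iteration then has constant depth, because
$$y_{k+1}^t=J_t\cdots J_1x^0+\sum_{j=1}^tJ_t\cdots J_{j+1}\,G_j\big(\mathrm{clip}_{j-1}(y_k^{j-1})\big).\qquad∎$$

### B.3 Proof of Theorem 1

Take $p=C\log(L/\delta)$, so that $\beta L\le C\Lambda$.

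**With a demonstration.** Its directions form an adapted sequence. By Lemmas 1 and 3 and the inequality $v_t\le v_{\lfloor t/2\rfloor}$, the event $\mathcal E_L$ has probability at least $1-\delta/2$. Apply Lemma 4 with $\eta=\epsilon/3$.

**Without a demonstration.** For $i+t\le L$, let $x^{i,t}$ be the direction obtained by feeding $x^0$ through layers $i+1,\dots,i+t$. Put $\eta_j=3^{j-\lceil\log_2L\rceil}\epsilon$. At level $j$, we compute all $x^{i,t}$ with $t\le2^j$ to error $\eta_j$. Level $0$ is direct evaluation.

At level $j+1$, treat all starting layers $i$ in parallel. As the reference for $x^{i,t}$, use the level-$j$ estimate of
$$x^{\,i+\lceil t/2\rceil,\ \lfloor t/2\rfloor}.$$
This estimate depends only on layers up to $i+t$, so the references are adapted. The two exact trajectories share their last $\lfloor t/2\rfloor$ layers. Lemma 3, conditioned on the earlier layers, puts them within $2\sqrt{v_{\lfloor t/2\rfloor}}$ of each other. Lemma 4 with $\eta=\eta_j$ then gives error $3\eta_j=\eta_{j+1}$.

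Over all levels, the failure probability is at most $L^C(e^{-p}+e^{-cd})\le\delta$. The total depth is
$$\sum_{j\le\lceil\log_2L\rceil}C\big(\beta2^j+\log(L/\epsilon\delta)\big)\le C\big(\Lambda+\log L\cdot\log(L/\epsilon\delta)\big).\qquad∎$$

### B.4 Proof of Corollary 1

Here $\sigma=\sigma_0$ and $q\le\chi=1$. We first show that, for a small constant $\kappa>0$ and all $u$,
$$\mathbb E[Q^\kappa;\mathcal R]\le1-c/d. \tag{B.2}$$

Let $\zeta=(\sigma(z')-\sigma(z))/\sqrt u$, where $z,z'$ have correlation $1-u/2$. Expanding the logarithm of (A.3) to second order gives, uniformly in $u$,
$$\mathbb E[\log(Q/q);\mathcal R]=\frac{B(u)}d+O(d^{-3/2}),$$
where
$$B(u)=\frac{\mathrm{Var}(\sigma(z)^2)}2-\frac{\mathrm{Var}(\zeta^2)}{2q^2}-\frac{\mathbb E\,\zeta^2(\sigma(z)+\sigma(z'))^2}{4q}.$$

As $u\to0$, we have $q\to1$ and $\zeta\to\sigma'(z)w$ in every $L^p$, where $w$ is an independent standard Gaussian. Now $\sigma(z)=\sigma'(z)z$, and $\sigma'(z)$ depends only on the sign of $z$. Hence $(\sigma'(z)w)^2$ and $\sigma(z)^2$ have the same law. The first two terms of $B$ cancel in the limit, and $B(u)\to-\mathbb E\sigma'(z)^4\le-1$.

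For $u$ below a constant $u_0$, we therefore have $\mathbb E[\log(Q/q);\mathcal R]\le-1/(2d)$. Also $\mathbb E[\log^2(Q/q);\mathcal R]\le C/d$. These give
$$\mathbb E[Q^\kappa;\mathcal R]\le\mathbb E[(Q/q)^\kappa;\mathcal R]\le1-\frac{\kappa}{2d}+\frac{C\kappa^2}d,$$
which proves (B.2) in this range. For $u\ge u_0$, use Jensen's inequality and $\mathbb EQ\le1-u_0/(2M)+C/d$.

Set $\epsilon=\delta/(dL)^C$ and $m=\lceil Cd\log(L/\epsilon\delta)\rceil$. By (B.2) and Markov's inequality, with probability at least $1-\delta/4$, every $x^\ell$ with $\ell>m$ is within $\epsilon$ of $x^{\ell-m,m}$. Evaluate all windows of length $\min(m,L)$ in parallel by Theorem 1(2), each with failure probability $\delta/(4L)$. This takes depth $C\log^2(dL/\delta)$ and gives every $x^\ell$ to error $2\epsilon$.

Each true pre-activation $(W_\ell x^{\ell-1})_i$ is standard Gaussian. With probability at least $1-\delta/4$, all of them exceed $\delta/(10dL)$ in magnitude and all weight rows have norm at most $3\sqrt d$. The estimates then determine every matrix $\Gamma_\ell=\mathrm{diag}(\sigma'(W_\ell x^{\ell-1}))$ exactly. Finally,
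$$h^\ell=d^{-\ell/2}\,\Gamma_\ell W_\ell\cdots\Gamma_1W_1x^0,$$
and these products have depth $O(\log L)$. ∎

## C Transformer Construction

**Proof of Theorem 2.** We first build a circuit that reads the prompt, and then simulate it.

**Step 1: Recover the weights.** Let $X_\ell$ and $F_\ell$ be the $d\times d$ matrices whose columns are the demonstrated directions and features. Then
$$W_\ell X_{\ell-1}=\sigma^{-1}(\sqrt d\,F_\ell).$$
Since $\alpha>0$, the inverse activation is an affine combination of ReLUs.

We need a crude lower bound on the least singular value $\tau_\ell$ of $X_\ell$. Condition on $X_{\ell-1}$. The rows of $W_\ell X_{\ell-1}$ are independent Gaussian vectors. Given the other coordinates of its row, each coordinate has standard deviation at least $\tau_{\ell-1}$.

Fix a row of $F_\ell$ and a unit vector normal to the other rows. This vector has a coordinate of magnitude at least $d^{-1/2}$, and $\sigma'\ge c$. Its inner product with the chosen row therefore has density at most $Cd/\tau_{\ell-1}$. The least singular value of a square matrix is at least $d^{-1/2}$ times the least distance from a row to the span of the others. Normalizing columns of norm at most $2$ loses a factor of at most $2$. The same argument applies to $X_0$, which is a Gaussian matrix with normalized columns. A union bound gives
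$$\tau_\ell\ge(\delta/dL)^{C(\ell+1)}\quad\text{for all }\ell,$$
with probability at least $1-\delta/4$.

Csanky's algorithm (1976) computes the determinant and adjugate of a $d\times d$ matrix in polynomial size, using $O(\log d)$ rounds of matrix products and rational linear combinations. Apply it to every $X_{\ell-1}X_{\ell-1}^\top$ in parallel, and obtain $1/\det$ as $(\det^{-1/2})^2$. This recovers all the weights in depth $O(\log d)$.

**Step 2: Evaluate the query.** Apply Theorem 1(1) with the first demonstration, error $\epsilon/2$ and failure probability $\delta/4$. Since $L\le d$, the total depth is $C(bL+\log(d/\epsilon\delta))$.

For the bias-free prompt, first form $s_i^\ell=h_i^\ell/|h_i^{\ell-1}|$. Compute all query directions to error $\epsilon/(CL)$ and use
$$h^L=x^L\prod_{\ell\le L}\big(|\sigma(W_\ell x^{\ell-1})|/\sqrt d\big).$$
Except with probability $Le^{-cd}$, every factor lies in $(1/2,2)$ and every $W_\ell$ has operator norm at most $3\sqrt d$. The relative error is then at most $\epsilon/2$.

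With probability at least $1-\delta$, the circuit succeeds and the following hold for some $B=\mathrm{poly}(d,\log(1/\epsilon))$.

- All gate values and coefficients have magnitude at most $2^B$. For the iterates this follows from clipping and the last display in the proof of Lemma 4.
- Every argument of $t^{-1/2}$ is at least $2^{-B}$.
- Every argument of $\sigma'$ has magnitude at least $2^{-B}$. These arguments are the Gaussian pre-activations of the first demonstration.

On this event, it suffices to approximate each gate to error $2^{-B'}$ for a larger polynomial $B'$.

**Step 3: Simulate the gates.** The first layer copies the prompt to the query position, with one head per token. A position embedding equal to $1$ at the query and $0$ elsewhere supplies all constants. We use no other biases, so the state of the start token remains zero. Each gate gets its own coordinate at the query position.

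Affine maps, ReLU and $\sigma$ are computed exactly by the feedforward block. A steep ramp replaces $\sigma'$.

Let $\psi(t)=1/(1+e^{-t})$. A head restricted to the start token and the query, with logit $t$ and value $w$ at the query, outputs $w\psi(t)$. As in Giannou et al. (2023), this gives multiplication, since
$$\frac4\eta\big(w\psi(\eta t)-w/2\big)=wt+O(\eta^2|w||t|^3).$$

For the inverse square root, there is an absolute constant $c'$ such that
$$t^{-1/2}=c'\int_{\mathbb R}e^{w/2}\,\psi(-te^w)\,dw .$$
The integrand is $t^{-1/2}$ times a translate of a fixed function that is analytic and exponentially decaying in the strip $|\mathrm{Im}\,w|\le\pi/4$. For such a function, the trapezoidal rule with step $h$ has error $O(e^{-c/h})$ (Trefethen and Weideman, 2014, Theorem 5.1). Take $h=c/B'$ and truncate to $|w|\le CB'$. This uses $O(B'^2)$ heads and has error $2^{-B'}$ on $[2^{-B-1},2^{B+1}]$.

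Each circuit level thus costs $O(1)$ transformer layers, and all parameters have magnitude $2^{O(B')}$. ∎

## D The Lower Bound

### D.1 Transformers Oscillate Slowly

**Lemma 5.** *Fix a transformer of size $S\ge2$, a prompt with entries at most $2^S$ in magnitude, and orthonormal vectors $x,w$. Let $\hat y(t)$ be the prediction on the query $x\cos t+w\sin t$. On $[0,4\pi]$, the function $\hat y$ is uniformly within $1/(2S)$ of a piecewise polynomial with degree at most $S^C$ and at most $S^{CTD}$ pieces. Here $C$ is absolute.*

**Proof.** The computation consists of at most $4TD$ embedding, attention, feedforward and readout maps. Each increases the maximum of $1$ and the largest activation by a factor of at most $2^{CS}$. Hence, for some $H=2^{S^C}$, all activations are at most $H$, and each map is $H$-Lipschitz within distance $1$ of its true inputs.

Choose $B=S^{C'}$ with $C'$ large. It suffices to approximate the query and each map with additive error $2^{-B}$ per coordinate. We maintain a partition on which all approximate activations are polynomials of degree at most $2B$. For the query, Taylor expansion on constantly many intervals achieves this. We show that each map multiplies the number of intervals by at most $S^C$.

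Affine maps need no subdivision. For a feedforward block, split at the roots of its nonzero pre-activation polynomials.

For attention, the logits have degree at most $4B$. Split wherever a nonconstant difference of two logits in the same softmax equals $0$ or $4B$. On each resulting interval, one logit is always the largest. After subtracting it, each logit either stays below $-4B$ or stays in $[-4B,0]$.

In the first case, replace the exponential by zero. In the second, replace it by a polynomial of degree $CB$ with error $e^{-4B}$. The normalizer lies in $[1/2,2S]$, where a geometric series of degree $CSB$ approximates its reciprocal to the same error. The attention output is thereby approximated to error $2^{-B-1}$ by polynomials of degree $m\le S^C$, bounded by $2H$.

It remains to restore the degree. Rescale such an interval to have length $1$. By Markov's polynomial inequality, the $j$th derivative is at most $2H(2m^2)^j$. Divide the interval into $4m^2$ equal parts. On each part, the Taylor polynomial of degree $2B$ has error at most $H2^{-2B}\le2^{-B-1}$. This restores the invariant. ∎

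### D.2 Proof of Theorem 3

**Step 1: Nearby queries separate.** Put $\lambda=\chi-1$. Let $u_\ell$ be the squared distance between two trajectories, and let $\mathcal R_\ell$ be the event that their first $\ell$ layers are regular.

If $u\le u_*$, then $q(u)\ge1+\lambda/2$. Lemma 1 and $\lambda\ge C/d$ give $\mathbb E[Q^{-1};\mathcal R]\le e^{-c_1\lambda}$ for a constant $c_1>0$. If $u>u_*$, the same expectation is at most $C$. Therefore
$$\mathbb E[u_{\ell+1}^{-1};\mathcal R_{\ell+1}]\le e^{-c_1\lambda}\,\mathbb E[u_\ell^{-1};\mathcal R_\ell]+C/u_* .$$
Starting from $u_0=e^{-c_1\lambda L}$, we obtain $\mathbb E[u_L^{-1};\mathcal R_L]\le C/(\lambda u_*)$. By Markov's inequality and the choice of $\epsilon_\sigma$,
$$\Pr\big(u_L\le16\epsilon_\sigma^2\big)\le0.01+Le^{-cd}\le0.02. \tag{D.1}$$

**Step 2: Compare with the transformer.** Choose a uniformly random orthonormal pair $x,w$ and a uniform $t\in[0,2\pi]$. Let $h\le2\sqrt{u_0}$ be the angle corresponding to squared distance $u_0$. The queries at parameters $t$ and $t+h$ are both uniform on the sphere.

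Both predictions are accurate with probability at least $1/3$. By (D.1), with probability at least $0.3$ they are both accurate, the prompt is bounded, and the targets are more than $4\epsilon_\sigma$ apart.

Let $P$ be the piecewise polynomial from Lemma 5, with each coordinate clipped to $[-1,1]$. Set $P=0$ when the prompt is not bounded. Clipping does not increase the distance to a unit vector, and $1/(2S)\le\epsilon_\sigma/2$. Hence
$$\mathbb E|P(t+h)-P(t)|\ge0.3\,\epsilon_\sigma .$$

On the other hand, each coordinate of $P$ has at most $S^{CTD}$ monotone pieces. Its total variation, including jumps, is thus at most $S^{CTD}$ after increasing $C$. Averaging over $t$ gives
$$\mathbb E|P(t+h)-P(t)|\le d\,h\,S^{CTD}.$$
Since $d\le S$ and $1/\epsilon_\sigma\le S$, the two bounds imply $e^{c_1\lambda L/2}\le S^{CTD}$. Taking logarithms proves the theorem. ∎

### D.3 Proof of Corollary 2

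The upper bound is Theorem 2. If $b\le C/d$, the lower bound follows from $TD\ge1$ and $L\le d$.

Otherwise $\chi-1\ge C/d$. For $u\le1$ and $\rho$-correlated Gaussians $z,z'$,
$$g(u)\le\sum_jja_j^2(1-\rho^{j-1})=\tfrac12\,\mathbb E\big(\sigma'(z)-\sigma'(z')\big)^2\le C\Pr(zz'<0)\le C\sqrt u .$$
Thus $u_*\ge cb^2$, and $\epsilon_\sigma\ge cb^{3/2}\ge d^{-2}$ for large $d$. By Lemma 1, all prompt entries are at most $2$ in magnitude with probability at least $0.99$. Theorem 3 now gives $TD\ge cbL/\log d$. ∎
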